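\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rt}{\widetilde{R}_T}
\newcommand{\Rest}{R^{\mathrm{est}}_T}
\newcommand{\Rsub}{R^{\mathrm{sub}}_T}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}

\title[Regret versus mistakes in online inverse optimization]
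{Online Inverse Integer Linear Optimization with Corrupted Feedback:
The Optimal Trade-off between Regret and Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In online inverse linear optimization, a learner estimates the objective of an
agent from the agent's actions and is judged by its regret and by its number of
mistakes. In dimension $d$ and under a normalized uniform margin $1/\rho$,
Kitaoka (2026) obtained regret $O(d\log\rho)$ with $O(d\rho\log\rho)$ mistakes,
and left corrupted feedback open. We determine how the two criteria interact
when an unknown number $C$ of the observations is corrupted.
First, one efficient deterministic learner makes
$O(d\log(1+\rho^2/d)+C\min\{d,\rho\})$ mistakes, which is minimax optimal, and
at the same time has regret $O(\min\{\sqrt d,\rho\}+dC\log^2(2+C))$, which is
minimax optimal at $C=0$.
Second, under corruption the two criteria conflict. If each corruption may add
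$a$ to the regret, the least possible number of mistakes per corruption is
$\max_{1\le m\le d}a^{1-m}\min\{\rho,(d/m)^m\}$, up to constant factors in $a$
and in the value. For small margins this is $d\exp(\Theta(d/a))$. Thus constant
regret per corruption forces exponentially many mistakes per corruption, even
for integer actions of constant range.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Inverse optimization asks for an objective function that explains observed
decisions \citep{ahuja}. In its online linear form \citep{barmann}, a learner
announces a weight vector, proposes an action that is optimal for it, and then
sees the action of an agent who optimizes a hidden weight. The regret measures
how much objective value the proposals lose. The number of mistakes $K$ counts
the proposals that are wrong.

\citet[Theorem 5.1]{kitaoka} bounded both quantities independently of the
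number of rounds $T$. Let $\gamma$ be the uniform margin, $L$ the spread of the
actions, $D$ the diameter of the weight space, and $\rho=LD/\gamma$. That
theorem gives $K=O(d\rho\log 2\rho)$ and regret $O(LDd\log 2\rho)$. For integer
linear programs (ILPs) the resulting mistake bound is exponential in $d$. The
theorem also requires every observation to be correct, and its extension to
corruption is posed there as future work.

Since then the regret, taken alone, has been settled. The optimal order
$\sqrt d$ is attained by \citet{sakaueMMW}, and efficiently by \citet{gupta}
and \citet{zhou}. Corrupting $C$ rounds need add only $O(C)$ to the regret
\citep{cai,sakaueSmall}. Mistakes, taken alone and without corruption, can be
made logarithmic in $\rho$ by cutting-plane methods. These results leave open
what one learner can guarantee for both criteria, which is the subject of
Kitaoka's theorem. We answer this question as follows.

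\begin{itemize}
\item \textbf{One efficient learner for both criteria}
(Theorem~\ref{thm:main} and Proposition~\ref{prop:minimax}). Put
\begin{equation}\label{eq:K0}
\begin{gathered}
K_0:=d\log(1+\rho^2/d),\qquad R_0:=\min\{\sqrt d,\rho\},\\
\Lambda:=1+\log\max\{1,\rho/\sqrt d\}.
\end{gathered}
\end{equation}
Without knowing $C$, our learner makes $O(K_0+C\min\{d,\rho\})$ mistakes and
has regret $O(LD(R_0+dC\log^2(2+C)))$. The mistake bound is optimal for every
$C$, and the regret bound is optimal at $C=0$. A version that is not given
$\rho$ keeps the regret bound and makes $O((K_0+dC)\log^2(1+\Lambda+C))$
mistakes.

\item \textbf{The optimal trade-off} (Theorem~\ref{thm:frontier}). For every
dimension, margin and allowed regret $aLD$ per corruption, we determine the
least number $B$ of mistakes per corruption, up to constant factors in $a$ and
$B$. For small margins, $a=O(1)$ forces $B=2^{\Omega(d)}$, a polynomial $B$ is
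possible exactly when $a=\Omega(d/\log d)$, and $B=O(d)$ forces $a=\Omega(d)$.
In particular, the factor $d$ in front of $C$ in our regret bound is necessary.

\item \textbf{Explicit bounds by problem class} (\S\ref{sec:classes}). For an
ILP with vector of coordinate ranges $M$, the exponential mistake bound becomes
$O(d^2\log(2\|M\|_2)+dC)$, with the regret bound above.
\end{itemize}
Table~\ref{tab:comparison} compares the guarantees. The proofs are in the
appendices.

\begin{table}[ht]
\centering
\caption{Orders of the bounds, with the regret divided by $LD$. A dash marks an
entry that we do not compare. ${}^\dagger$: obtained by applying the regret
bound of those papers to the witness of the margin. ${}^\ddagger$: obtained from
the mistake bound. The function $\cB$ is defined in \eqref{eq:B}. SGS-MW is not
efficient.}
\label{tab:comparison}
{\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
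\toprule
Method & Mistakes & Regret\\
\midrule
\citet{kitaoka}, $C=0$ & $d\rho\log2\rho$ & $d\log2\rho$\\
Cutting planes, $C=0$ & $d\log(2d\rho)$ & $d\log(2d\rho)^\ddagger$\\
\citet{gupta,zhou}, $C=0$ & $\rho\sqrt d\,{}^\dagger$ & $\sqrt d$\\
\citet{cai} & --- & $d+C$\\
\midrule
SGS-RM, $\rho$ given & $K_0+C\min\{d,\rho\}$ & $R_0+dC\log^2(2+C)$\\
SGS-RM, $\rho$ not given & $(K_0+dC)\log^2(1+\Lambda+C)$ & $R_0+dC\log^2(2+C)$\\
SGS-MW, any $a\ge66$ & $\cB(a/66)(d\log2\rho+C)$ & $a(d\log2\rho+C)$\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Organization}
After reviewing earlier work in \S\ref{sec:related}, we fix the model in
\S\ref{sec:setup} and present the efficient learner in \S\ref{sec:method}. The
theorems are stated in \S\ref{sec:results} and specialized to integer programs
in \S\ref{sec:classes}.

\section{Related work}\label{sec:related}

\paragraph{Regret independent of the horizon}
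Regret $O(d\log T)$ is due to \citet{gollapudi} and \citet{sakaueONS}.
\citet{dewasurendra} and \citet{cai} obtained $O(d)$, and the $O(\sqrt d)$
bounds cited above followed. Our efficient learner builds on \citet{gupta}. From
that paper we take the continuous move, the revocation of a metric update when
the iterate leaves a slab, and the argument that counts the surviving updates
(see also \citealp[Lemma 3]{zhou}). Their moves all have the same duration. We
work in homogeneous coordinates and let the duration grow as the metric becomes
finer. A corrupted observation can then receive a very large weight, and
Lemma~\ref{lem:corruption} controls its effect. Skipping the rounds in which
the proposal agrees with the observation is the small-gradient skipping (SGS)
of \citet{kitaoka}. To keep the predictions in the weight space we adapt the
reduction of \citet{cutkosky}.

\paragraph{Mistake bounds from cutting planes}
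\citet{maass} turned cutting-plane methods into learners for halfspaces, and
\citet{jabbari} used the ellipsoid method to predict solutions of linear
programs. The method of \citet{vaidya} yields the second row of
Table~\ref{tab:comparison}; see arXiv:2612.37288 for recent work on optimal
oracle complexity in all dimensions. We therefore claim no novelty for either
order, taken separately, at $C=0$. Our subject is the joint guarantee and its
dependence on $C$.

\paragraph{Corrupted feedback}
Search with lies is classical \citep{rivest}, and \citet{paesleme} study it for
contextual search. In inverse optimization, \citet{sakaueONS}, \citet{cai} and
\citet{sakaueSmall} bound the regret under suboptimal feedback, and \citet{oki}
obtain regret $O((C+1)d\log d)$ for M-convex action sets. We know of no earlier
trade-off between regret and mistakes in this problem. Our upper bound for the
trade-off uses multiplicative weights \citep{littlestone} in the manner of
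\citet{blackwell}, and Helly's theorem as in the existence proof for
centerpoints. Its new ingredient is Lemma~\ref{lem:reweight}.

\section{Problem setting}\label{sec:setup}

We use the model of \citet{kitaoka} and add corruption. Norms are Euclidean,
logarithms are natural, and $x_\pm:=\max\{\pm x,0\}$. Each state
$s\in\mathcal S$ has a nonempty compact action set $X(s)\subset\R^d$, and
$Y(s)$ is the set of extreme points of $\Conv X(s)$.

\begin{assumption}[{\citealp[Assumption 3.1]{kitaoka}}]\label{assu}
The weight space $\Theta\subset\R^d$ is compact and convex, with diameter
$D>0$, and every $Y(s)$ is finite. The true weight $\theta^*\in\Theta$ has a
unique maximizer $x^*(s)$ on each $X(s)$. The number
$L:=\sup_s\max_{x\in X(s)}\|x-x^*(s)\|$ is positive and finite. There are a
witness $\bar\theta\in\Theta$ and a margin $\gamma>0$ with
\[
\ip{\bar\theta}{x^*(s)-x}\ge\gamma
\qquad(s\in\mathcal S,\ x\in Y(s)\setminus\{x^*(s)\}).
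\]
\end{assumption}

From now on $\rho\ge1$ is any number with $LD/\gamma\le\rho$. In round
$t=1,\dots,T$ the learner commits to $\hat\theta^t\in\Theta$. An adversary who
sees $\hat\theta^t$ chooses $s^t$, and an oracle returns a proposal
$\hat x^t\in\argmax_{x\in Y(s^t)}\ip{\hat\theta^t}{x}$. The adversary then
reports some $y^t\in X(s^t)$. Write $x^t:=x^*(s^t)$. The round is \emph{clean}
if $y^t=x^t$ and \emph{corrupted} otherwise. The number $C$ of corrupted rounds
is unknown to the learner. Our upper bounds hold for every oracle, and our lower
bounds hold already for the oracle that breaks ties lexicographically.

\paragraph{Performance criteria}
All criteria refer to the true optimal action:
\[
K:=\#\{t:\hat x^t\ne x^t\},\quad
\Rsub:=\sum_t\ip{\hat\theta^t}{\hat x^t-x^t},\quad
\Rest:=\sum_t\ip{\theta^*}{x^t-\hat x^t}.
\]
Every summand is nonnegative, so $\Rt:=\Rsub+\Rest$ bounds both regrets. A round
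contributes at most $LD$ to $\Rt$, and hence $\Rt\le LDK$.

Call $t$ an \emph{update round} if $\hat x^t\ne y^t$. For such a round and
$\theta\in\Theta$, put
\[
g^t:=\frac{\hat x^t-y^t}{\|\hat x^t-y^t\|},\qquad
r_t(\theta):=\frac{\ip{g^t}{\hat\theta^t-\theta}}{D}\in[-1,1].
\]
Let $\mathcal U$ be the set of clean update rounds. The optimality of
$\hat x^t$ and $x^t$, together with the margin, gives
\begin{equation}\label{eq:basic}
\begin{gathered}
r_t(\bar\theta)\ge1/\rho\quad\text{and}\quad r_t(\theta^*)\ge0
\qquad(t\in\mathcal U),\\
K\le|\mathcal U|+C,\qquad
\Rt\le LD\Big(\sum_{t\in\mathcal U}r_t(\theta^*)+C\Big).
\end{gathered}
\end{equation}

\section{Proposed method: skipping with a revocable metric (SGS-RM)}
\label{sec:method}

Let $n:=d+1$. The learner stores a vector $w=(w_0,w')\in\R\times\R^d$ and a set
$\cA$ of active \emph{records} $(v_i,p_i)\in\R^n\times(0,1]$. The records define
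the metric
\[
H:=\Id_n+\sum_{i\in\cA}v_iv_i^\top .
\]
Record $i$ is deleted when $|\ip{v_i}{w}|$ reaches $p_i/2$. For a unit vector
$z$, the number $\sigma=(z^\top H^{-1}z)^{1/2}$ lies in $(0,1]$, and we call
$\log(e/\sigma)\ge1$ the \emph{level} of $z$.

\begin{definition}[Profile]
A \emph{profile} is a nonincreasing function $f\colon[1,\infty)\to(0,1]$ such
that $f(1)=1$ and $b(\ell):=\frac13\sqrt{f(\ell)}\,e^{\ell-1}$ is
nondecreasing.
\end{definition}

We use two profiles. The first does not depend on the margin:
\[
\varphi(\ell):=\frac{1}{\ell\,(1+\frac12\log\ell)^2}.
\]
It is a profile because $0\le-(\log\varphi)'\le2$, and it satisfies
$\int_1^\infty\varphi=2$. The second is
\[
f_\rho(\ell):=
\begin{cases}
\max\{\varphi(\ell),\ \Lambda^{-1}\} & \text{if }\rho>d,\\
\max\{e^{2-2\ell},\ \Lambda^{-1}\min\{1,e^{2(\Lambda-\ell)}\}\}
& \text{if }\rho\le d.
\end{cases}
\]
It is a profile because the two monotonicity conditions are preserved by
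maxima and minima.

Algorithm~\ref{alg:push} processes one direction, and Algorithm~\ref{alg:main}
is the learner. There $\Pi_\Theta$ is the Euclidean projection and
$\be_0=(1,0)\in\R^n$.

\begin{algorithm}[ht]
\caption{$\textsc{Push}(z)$, for a unit vector $z$ with $\ip{z}{w}=0$}
\label{alg:push}
\begin{algorithmic}[1]
\STATE $\beta\leftarrow0$, $\sigma\leftarrow(z^\top H^{-1}z)^{1/2}$,
$\ell\leftarrow\log(e/\sigma)$
\WHILE{$\beta<b(\ell)$}
\STATE take the largest $\Delta\le b(\ell)-\beta$ with
$|\ip{v_i}{w+\Delta H^{-1}z}|\le p_i/2$ for all $i\in\cA$
\STATE $w\leftarrow w+\Delta H^{-1}z$, $\beta\leftarrow\beta+\Delta$
\STATE delete every $i\in\cA$ with $|\ip{v_i}{w}|=p_i/2$, and recompute
$H,\sigma,\ell$
\ENDWHILE
\STATE add the record $\big(z/(3\sigma),\sqrt{f(\ell)}\big)$ to $\cA$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{SGS-RM}\label{alg:main}
\begin{algorithmic}[1]
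\REQUIRE a profile $f$ and a point $\theta_0\in\Theta$
\STATE $w\leftarrow0$, $\cA\leftarrow\emptyset$
\FOR{$t=1,\dots,T$}
\STATE if $w_0=0$, call $\textsc{Push}(\be_0)$
\STATE $\zeta\leftarrow\theta_0+Dw'/w_0$,
$\hat\theta^t\leftarrow\Pi_\Theta(\zeta)$, $\xi\leftarrow\zeta-\hat\theta^t$
(recomputed only if $w$ has changed)
\STATE obtain the proposal $\hat x^t$ and the report $y^t$
\IF{$\hat x^t\ne y^t$}
\STATE $g\leftarrow g^t$ if $\ip{g^t}{\xi}\ge0$, and
$g\leftarrow g^t-\ip{g^t}{\xi}\,\xi/\|\xi\|^2$ otherwise
\STATE $\tilde z\leftarrow(\ip{g}{\zeta-\theta_0}/D,\,-g)$; if $g\ne0$, call
$\textsc{Push}(\tilde z/\|\tilde z\|)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main results: joint guarantees and the optimal trade-off}
\label{sec:results}

Implied constants are absolute unless stated otherwise.

\paragraph{An efficient learner for both criteria}
The quantities $K_0$, $R_0$ and $\Lambda$ are those of \eqref{eq:K0}.

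\begin{theorem}\label{thm:main}
Under Assumption~\ref{assu}, SGS-RM has the following guarantees for every $T$
and every adaptive sequence of states and reports.
\begin{description}
\item[(i)] With the profile $f_\rho$, $K=O(K_0+C\min\{d,\rho\})$.
\item[(ii)] With the profile $\varphi$, $K=O((K_0+dC)\log^2(1+\Lambda+C))$.
\item[(iii)] With either profile, $\Rt=O\big(LD(R_0+dC\log^2(2+C))\big)$.
\item[(iv)] Let $\bar K$ be the bound in (i) or (ii), respectively. Apart from
obtaining $\hat x^t$ and comparing it with $y^t$, the whole run uses $O(\bar K)$
Euclidean projections and evaluations of $f$ and $b$, and
$O(d\bar K(d+\bar K))$ operations on real numbers.
\end{description}
\end{theorem}

At $C=0$, both versions match or improve the order of every bound in
\citet[Theorem 5.1]{kitaoka}. The version with $\varphi$ needs neither $\gamma$
nor $L$. The next proposition shows that (i) is optimal for every $C$ and that
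(iii) is optimal at $C=0$.

\begin{proposition}\label{prop:minimax}
Let $d,\rho\ge81$, let $\Theta$ be the unit ball, and let $C\ge0$ be an integer.
For every deterministic learner, even one that knows $\rho$ and $C$, some
instance with $LD/\gamma\le\rho$ and at most $C$ corruptions forces
$K=\Omega(K_0+C\min\{d,\rho\})$. Some such instance without corruption forces
$\Rest=\Omega(LDR_0)$.
\end{proposition}

\paragraph{The trade-off}
Learners designed for regret alone pay $O(LD)$ per corruption, whereas SGS-RM
pays a further factor $d$. To decide whether this is necessary, we compare the
rates at which the two criteria grow with $C$.

\begin{definition}\label{def:attain}
Fix $d$ and $\rho$. A pair $(a,B)$ is \emph{attainable} if, for every weight
space $\Theta\subset\R^d$, there are a deterministic learner and finite numbers
$R',K'$ such that
\begin{equation}\label{eq:rates}
\Rt\le LD\,(R'+aC)\qquad\text{and}\qquad K\le K'+BC
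\end{equation}
hold on every instance with $LD/\gamma\le\rho$, for all $T$ and $C$. Let
$B^*(a)$ be the infimum of the $B\ge0$ for which $(a,B)$ is attainable.
\end{definition}

With $m$ ranging over integers, define
\begin{equation}\label{eq:B}
\cB(a):=\max_{1\le m\le d}\frac{\min\{\rho,\,(d/m)^m\}}{a^{m-1}} .
\end{equation}

\begin{theorem}[Optimal trade-off]\label{thm:frontier}
For all $d,\rho\ge81$ and $a\ge66$,
\[
\tfrac1{72}\,\cB(216a)\ \le\ B^*(a)\ \le\ 77\,\cB(a/66).
\]
The upper bound is attained with $R'=O(ad\log2\rho)$ and
$K'=O(\cB(a/66)\,d\log2\rho)$. The lower bound holds for every $a\ge1$, on the
unit ball, with two integer actions per state. It remains true if $\Rt$ is
replaced by $\Rest$ in \eqref{eq:rates} and $R',K'$ are allowed to be $o(T)$.
\end{theorem}

\paragraph{Three regimes}
Evaluating \eqref{eq:B} gives the following consequences.
\begin{enumerate}
\item If $a\ge66d$, the term $m=1$ dominates on both sides, so
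$B^*(a)=\Theta(\min\{d,\rho\})$.
\item If $\rho=d^j$ for a fixed integer $j\le d$, and $66\le a\le d$, the term
$m=j$ gives the order. Thus $B^*(a)=\Theta(d^j/a^{j-1})$, with constants that
depend on $j$.
\item If $\rho\ge2^d$, then $\cB(a)=a\max_m(d/(am))^m$. For $1\le a\le d/2$
this lies between $a2^{\lfloor d/(2a)\rfloor}$ and $ae^{d/(ea)}$. Hence
$B^*(a)=d\exp(\Theta(d/a))$ for $66\le a\le cd$, where $c>0$ is an absolute
constant.
\end{enumerate}
For every $\rho\ge d^2$, the term $m=2$ shows that attainable pairs with
$a\ge1$ satisfy $aB=\Omega(d^2)$. By Theorem~\ref{thm:main}(i) and
$\Rt\le LDK$, SGS-RM attains $a=O(d)$ and $B=O(d)$. In this range it therefore
has the best possible mistake rate, and the best regret rate compatible with
that mistake rate.

\section{Explicit bounds by problem class}\label{sec:classes}

Let $d\ge2$, let $\Theta$ be the probability simplex or the unit ball, and
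suppose that $X(s)\subset\mathbb Z^d$ and that optimal actions are unique. We
use the following margin bounds of \citet[Table 3]{kitaoka}, slightly weakened.
\begin{itemize}
\item If coordinate $i$ varies by at most $M_i$ on each $X(s)$, then
$1/\gamma\le d(2\|M\|_2)^{d-1}$ and $L\le\|M\|_2$.
\item If $X(s)$ is the set of integer solutions of a system with a fixed integer
matrix $A$ and a varying integer right-hand side, then
$1/\gamma\le d(2C_g\sqrt d)^{d-1}$. Here the system consists of inequalities,
and $C_g$ is the largest $\ell_\infty$ norm in the Graver basis of
$[A\mid\Id]$.
\item If all $X(s)$ are M-convex or M${}^\natural$-convex, then
$1/\gamma\le d^2$.
\end{itemize}
Since $K_0\le2d\log2\rho$, substitution into Theorem~\ref{thm:main}(i) gives
Table~\ref{tab:classes}. For matroid bases we have $L\le\sqrt d$, so
$K=O(d\log d+dC)$. When each round costs $O(1)$ this also bounds the regret, in
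place of the bound $O((C+1)d\log d)$ of \citet{oki}.

\begin{table}[ht]
\centering
\caption{Orders of the mistake bounds. The middle column is for the probability
simplex. In every row SGS-RM also has $\Rt=O(L(\sqrt d+dC\log^2(2+C)))$.}
\label{tab:classes}
{\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{lll}
\toprule
Class & \citet{kitaoka}, ONS, $C=0$ & SGS-RM, any $C$\\
\midrule
General ILP & $d^32^d\|M\|_2^d\log(2\|M\|_2)$ & $d^2\log(2\|M\|_2)+dC$\\
Linear inequalities & $Ld^3(2C_g\sqrt d)^{d-1}\log(2C_gdL)$
& $d^2\log(2C_gd)+d\log(2L)+dC$\\
M-, M${}^\natural$-convex & $Ld^3\log(2dL)$ & $d\log(2dL)+dC$\\
\bottomrule
\end{tabular}}
\end{table}

A polynomial bound for general ILPs cannot be combined with constant regret per
corruption.

\begin{corollary}\label{cor:ilp}
Let $a\ge1$, $k:=\lceil12a\rceil$ and $d\ge k+1$, and let $\Theta$ be the unit
ball. If a deterministic learner satisfies \eqref{eq:rates} on all integer
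instances with $\max_iM_i\le k$, then
$B+1\ge k\,2^{\lfloor d/(k+1)\rfloor-1}$.
\end{corollary}

\section{Conclusion}

With correct feedback, one efficient learner attains the optimal regret and the
optimal number of mistakes together. With corrupted feedback this is impossible
for small margins, and \eqref{eq:B} describes the trade-off. Several questions
remain.
\begin{itemize}
\item \textbf{Computation.} The learner that attains the whole trade-off keeps
exponentially many weights. SGS-RM is analyzed in exact real arithmetic, and its
amortized cost $O(d^2+d\bar K)$ per update can exceed the $O(d^2)$ of the online
Newton step.
\item \textbf{Remaining factors.} We do not know whether the squared logarithms
in Theorem~\ref{thm:main} are needed. Theorem~\ref{thm:frontier} does not
determine the constant in the exponent $\Theta(d/a)$ or the best $R'$ and $K'$.
\item \textbf{Other protocols.} The lower bounds concern deterministic learners
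that commit to a weight before seeing the state. The trade-off also uses that
$C$ is unknown.
\end{itemize}

\appendix

\section{Analysis of SGS-RM (proof of Theorem~\ref{thm:main})}

The first three lemmas concern an arbitrary sequence of $J$ calls
$\textsc{Push}(z_1),\dots,\textsc{Push}(z_J)$, starting from $w=0$ and
$\cA=\emptyset$. Each $z_i$ is a unit vector orthogonal to the current $w$. Let
$\beta_i,\sigma_i,\ell_i$ be the final values in call $i$. Its record satisfies
\[
v_i=\frac{z_i}{3\sigma_i},\qquad p_i=\sqrt{f(\ell_i)},\qquad
p_iv_i=b(\ell_i)z_i .
\]
Put $P:=\sum_{i\le J}f(\ell_i)$, so that $P\le J$.

\begin{lemma}\label{lem:energy}
The calls make at most $2J$ passes through the loop in total. Call $i$ ends
with $\ip{z_i}{w}>0$ and $b(\ell_i)\le\beta_i\le\sup b$. After the $J$ calls,
\[
\|w\|^2\le\frac P8,\qquad P\le2\sum_{i\in\cA}f(\ell_i),\qquad
w=\sum_{i\le J}c_iz_i\ \text{ with }\ \frac{\beta_i}2\le c_i\le2\beta_i .
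\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} (One call) Suppose that $|\ip{v_j}{w}|<p_j/2$ for all
$j\in\cA$ when call $i$ starts. Each pass then has $\Delta>0$ and restores this
property. A pass that deletes no record ends with $\beta=b(\ell)$ and is the
last one. So the call terminates, with $\beta_i\ge b(\ell_i)$.

Deletions decrease $H$, so $\sigma$ does not decrease during the call. Let
$\sigma_-\le\sigma_i$ and $\ell_-\ge\ell_i$ be the values used in the last
pass. Then
\[
\beta_i\le b(\ell_-)=\frac{\sqrt{f(\ell_-)}}{3\sigma_-}\le\frac{p_i}{3\sigma_-}.
\]
View $w$ as a piecewise linear function of $\beta$, with derivative
$H^{-1}z_i$. The quantity $\ip{z_i}{w}$ starts at $0$ and has derivative
$\sigma^2\in(0,\sigma_-^2]$. Hence $0<\ip{z_i}{w}\le\beta\sigma_-^2$ for
$0<\beta\le\beta_i$. At the end of the call,
\[
0<\mu_i:=\ip{v_i}{w}\le\frac{\beta_i\sigma_-^2}{3\sigma_i}\le\frac{p_i}9 .
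\]
So the new record also has the property assumed at the start. Each record is
deleted at most once, which gives the bound on the number of passes.

\textbf{Step 2.} (The potential) Let $Q:=w^\top Hw\ge\|w\|^2$. While $w$ moves
in call $i$, we have $dQ/d\beta=2\ip{z_i}{w}$, so the motion adds at most
$\beta_i^2\sigma_-^2\le p_i^2/9$ to $Q$. Adding record $i$ adds
$\mu_i^2\le p_i^2/81$. Deleting record $j$ subtracts $p_j^2/4$. Since
$\frac19+\frac1{81}<\frac18$,
\[
\|w\|^2+\frac14\sum_{j\notin\cA}p_j^2\le\frac P8 .
\]
This gives the first two displayed claims.

\textbf{Step 3.} (The coefficients) The motion in call $i$ adds $\beta_iz_i$ to
the vector $Hw$, and adding record $i$ adds $\mu_iv_i$. Deleting record $i$
subtracts $\mu_i'v_i$, where $\mu_i'$ is the value of $\ip{v_i}{w}$ at that
moment. For a record that is still active, let $\mu_i'$ be the final value of
$\ip{v_i}{w}$. Then
\[
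w=Hw-\sum_{i\in\cA}\mu_i'v_i
=\sum_{i\le J}\big(\beta_iz_i+(\mu_i-\mu_i')v_i\big).
\]
Finally, $-p_i/2\le\mu_i-\mu_i'\le p_i$, and $p_iv_i=b(\ell_i)z_i$ with
$b(\ell_i)\le\beta_i$.
\end{proof}

The next proof is the counting argument of \citet{gupta} and \citet{zhou}.

\begin{lemma}\label{lem:count}
For every $\ell\ge1$, at most $40n\ell$ active records have $\ell_i\le\ell$.
Consequently, every nonincreasing $h\colon[1,\infty)\to[0,1]$ satisfies
$\sum_{i\in\cA}h(\ell_i)\le40n(1+\int_1^\infty h)$.
\end{lemma}

\begin{proof}
Let there be $yn$ such records. Add their matrices $v_iv_i^\top$ to $\Id_n$ in
order of creation. The records added before $i$ were active when $\sigma_i$ was
computed, so the partial sum is dominated by the matrix $H$ of that moment.
Adding $i$ therefore multiplies the determinant by at least
$1+v_i^\top H^{-1}v_i=10/9$. Also $\|v_i\|^2\le e^{2\ell-2}/9$. The
arithmetic--geometric mean inequality for the eigenvalues gives
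\[
\frac y{10}\le y\log\frac{10}9\le\log\Big(1+\frac{ye^{2\ell-2}}9\Big)
\le2\ell-2+\log\frac{20}9+\frac y{20},
\]
and so $y\le40\ell$. For $x\in[0,1]$, it follows that the number of $i\in\cA$
with $h(\ell_i)>x$ is at most $40n(1+|\{\ell:h(\ell)>x\}|)$, where $|\cdot|$
denotes length. Integrating over $x$ proves the second claim.
\end{proof}

\begin{lemma}[Effect of corruption]\label{lem:corruption}
Let $\|u\|\le1$, and suppose that $\ip{z_i}{u}<0$ for at most $C$ indices $i$.
Then $N(u):=\sum_{i\le J}\beta_i\ip{z_i}{u}_+$ satisfies
\[
N(u)\le16^C\sqrt P .
\]
If $b$ is bounded, then also $N(u)\le\sqrt P+4C\sup b$.
\end{lemma}

\begin{proof}
Put $N_j^\pm:=\sum_{i\le j}\beta_i\ip{z_i}{u}_\pm$ and $W:=\sqrt{P/8}$. Apply
Lemma~\ref{lem:energy} to the first $j$ calls. It gives $|\ip wu|\le W$ and
\[
\tfrac12N_j^+-2N_j^-\le\ip wu\le2N_j^+-\tfrac12N_j^- .
\]
Hence, for every $j\le J$,
\begin{equation}\label{eq:balance}
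N_j^+\le2W+4N_j^-,\qquad N_j^-\le2W+4N_j^+ .
\end{equation}
The first inequality and $N_J^-\le C\sup b$ prove the second claim.

The sum $N_j^-$ changes only when $\ip{z_j}{u}<0$. In that case
$N_j^+=N_{j-1}^+$, so \eqref{eq:balance} at $j$ and at $j-1$ gives
$N_j^-\le10W+16N_{j-1}^-$. Therefore $N_J^-\le\frac23(16^C-1)W$, and
$N_J^+\le\frac83\,16^CW\le16^C\sqrt P$.
\end{proof}

We now return to Algorithm~\ref{alg:main}. Put
$u(\theta):=(1,(\theta-\theta_0)/D)/\sqrt2$. This vector has norm at most $1$
for $\theta\in\Theta$.

\begin{lemma}\label{lem:lift}
Algorithm~\ref{alg:main} is well defined, and every vector that it pushes is
orthogonal to $w$. In each clean update round $t$ it pushes a vector $z$ with
\[
\ip{z}{u(\bar\theta)}\ge\frac1{2\rho},\qquad
\ip{z}{u(\theta^*)}\ge\frac{r_t(\theta^*)}2 .
\]
\end{lemma}

\begin{proof}
The vector $\be_0$ is pushed only when $w_0=0$, and afterwards $w_0>0$ by
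Lemma~\ref{lem:energy}. For every $\theta\in\R^d$ we have
$\ip{\tilde z}{u(\theta)}=\ip{g}{\zeta-\theta}/(\sqrt2D)$. Since $w$ is a
multiple of $u(\zeta)$, it follows that $\ip{\tilde z}{w}=0$.

By construction $\|g\|\le1$ and $\kappa:=\ip g\xi/D\ge0$, and $g-g^t$ is a
nonnegative multiple of $\xi$. For $\theta\in\Theta$, the projection satisfies
$\ip{\xi}{\hat\theta^t-\theta}\ge0$. Hence
$\ip{g}{\hat\theta^t-\theta}/D\ge r_t(\theta)$. In a clean update round
$r_t(\bar\theta)>0$, so $g\ne0$. Writing $\zeta=\hat\theta^t+\xi$, we get
$\|\tilde z\|\le\kappa+\sqrt2$. Whenever $r_t(\theta)\ge0$, we therefore have
\[
\ip{z}{u(\theta)}\ge\frac{\kappa+r_t(\theta)}{\sqrt2(\kappa+\sqrt2)}
\ge\frac{r_t(\theta)}2 ,
\]
where the last step uses $r_t(\theta)\le1$. Now apply \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1.} (Common estimates) Let $J$ be the number of calls. Put
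$\bar u:=u(\bar\theta)$, $u^*:=u(\theta^*)$ and $Z:=\sum_i\ip{z_i}{u^*}_+$. By
\eqref{eq:basic} and Lemma~\ref{lem:lift},
\[
K\le J+C,\qquad\Rt\le LD(2Z+C).
\]
Since $\ip{\be_0}{u(\theta)}=1/\sqrt2$, all but at most $C$ calls satisfy
$\ip{z_i}{\bar u}\ge1/(2\rho)$ and $\ip{z_i}{u^*}\ge0$. Thus
Lemma~\ref{lem:corruption} applies to $\bar u$ and to $u^*$.

For $\ell\ge1$, let $J_{<\ell}$ and $J_{\ge\ell}$ count the calls with
$\ell_i<\ell$ and with $\ell_i\ge\ell$. Note that $J_{<1}=0$ and $b(1)=1/3$.
The monotonicity of $f$ and $b$ gives
\begin{equation}\label{eq:split}
J_{<\ell}\le\frac P{f(\ell)},\qquad
J_{\ge\ell}\le C+\frac{2\rho N(\bar u)}{b(\ell)},\qquad
Z\le J_{<\ell}+\frac{N(u^*)}{b(\ell)} .
\end{equation}
Put $\bar\ell:=\Lambda+3C$. Using $16\le e^3$, $\rho\le\sqrt d\,e^{\Lambda-1}$
and Lemma~\ref{lem:corruption}, we obtain
\begin{equation}\label{eq:tail}
J_{\ge\bar\ell}\le C+6\sqrt{\frac{dP}{f(\bar\ell)}},\qquad
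Z\le J_{<1+3C}+3\sqrt{\frac P{f(1+3C)}} .
\end{equation}
In particular,
\begin{equation}\label{eq:Z}
f\ge\varphi\ \text{ and }\ P=O(d)\quad\Longrightarrow\quad
Z=O\big(\sqrt d+dC\log^2(2+C)\big).
\end{equation}

\textbf{Step 2.} (Large margin without corruption) Suppose that $C=0$ and
$\rho\le\sqrt d$. Then $K_0=\Theta(\rho^2)$ and $R_0=\rho$. For any profile,
\eqref{eq:split} with $\ell=1$ gives $J\le6\rho\sqrt P\le6\rho\sqrt J$ and
$Z\le3\sqrt J$. Thus $J\le36\rho^2$ and $Z\le18\rho$, which proves (i)--(iii)
in this case. In all other cases $d\Lambda=O(K_0+dC)$ and $\sqrt d=O(R_0+dC)$,
because $K_0=\Theta(d\Lambda)$ when $\rho\ge\sqrt d$.

\textbf{Step 3.} (The profile $\varphi$) Lemmas~\ref{lem:energy}
and~\ref{lem:count} give $P\le240n$. By \eqref{eq:split} and \eqref{eq:tail},
$J=O(d/\varphi(\bar\ell))$, which is (ii). Item (iii) follows from
\eqref{eq:Z}.

\textbf{Step 4.} (The profile $f_\rho$ for $\rho>d$) Here
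$1/\Lambda\le f\le\varphi+1/\Lambda$. Lemmas~\ref{lem:energy}
and~\ref{lem:count} and \eqref{eq:tail} give
\[
J\le\Lambda P\le240n\Lambda+2|\cA|,\qquad
|\cA|\le40n\bar\ell+C+6\sqrt{d\Lambda P}.
\]
Solving for $\Lambda P$ yields $J\le\Lambda P=O(d(\Lambda+C))$, which is (i).
If $C\le\Lambda$, then $P=O(d)$ and \eqref{eq:Z} gives (iii). If $C>\Lambda$,
then $Z\le J=O(dC)$.

\textbf{Step 5.} (The profile $f_\rho$ for $\rho\le d$) Here
$\int_1^\infty f\le2$, so $P\le240n$. Since $e^{2\Lambda-2}\ge\Lambda$, the
function $b$ is constant on $[\Lambda,\infty)$, and
\[
\sup b=b(\Lambda)=\frac{e^{\Lambda-1}}{3\sqrt\Lambda}\le\frac{\sqrt d}3 .
\]
The second bound of Lemma~\ref{lem:corruption} and \eqref{eq:split} give
\[
J\le J_{<\Lambda}+\frac{2\rho\sqrt P}{b(\Lambda)}+9\rho C,\qquad
Z\le3\sqrt P+4C\sqrt d .
\]
The bound on $Z$ proves (iii). If $\rho>\sqrt d$, then
$J\le\Lambda P+6\sqrt{d\Lambda P}+9\rho C=O(K_0+\rho C)$. If $\rho\le\sqrt d$,
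then $\Lambda=1$ and $J\le6\rho\sqrt J+9\rho C$, so $J=O(\rho^2+\rho C)$. This
proves (i).

\textbf{Step 6.} (Cost) We have shown that $J=O(\bar K)$. Maintain $H^{-1}$ by
the Sherman--Morrison formula. Each insertion or deletion costs $O(d^2)$, and
each of the at most $2J$ passes costs a further $O(d^2+dJ)$. A projection is
needed only after a call. At most $C$ update rounds make no call, and each of
them costs $O(d)$.
\end{proof}

\section{The upper bound in Theorem~\ref{thm:frontier}}

Put $\alpha:=a/6\ge11$, $\delta:=1/(4\rho)$ and
\[
\Gamma:=\sum_{m\ge1}\alpha^{1-m}\min\Big\{\frac1\delta,\binom{d+m}m\Big\}\ge2 .
\]
We have $\binom{d+m}m\le(2e)^m\max\{1,d/m\}^m$. So for $m\le d$ the $m$-th term
is at most $2e\,2^{1-m}\cB(\alpha/(4e))$. The same holds for $m>d$, because
$\alpha\ge4e$ and $\cB\ge1$. Since $\cB$ is nonincreasing,
\begin{equation}\label{eq:Gamma}
\Gamma\le4e\,\cB(\alpha/(4e))\le11\,\cB(a/66).
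\end{equation}

Helly's theorem will reduce the choice of a prediction to a question about
$d+1$ linear inequalities with no common solution. The next lemma weights such
inequalities in a way that serves both criteria.

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $\lambda_1,\dots,\lambda_N>0$ sum to $1$, where $N\le d+1$. There are
$\tau_1,\dots,\tau_N>0$ with $\sum_i\tau_i\le\delta\Gamma$ such that every
$r\in[-1,1]^N$ with $\sum_i\lambda_ir_i\le0$ satisfies
\[
\sum_i\tau_i(r_i)_+\le\alpha\sum_{i:\,r_i<0}\tau_i
\qquad\text{and}\qquad
\sum_{i:\,r_i<\delta}\tau_i\ge\frac\delta2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} (Construction) Order the indices so that
$\lambda_1\le\dots\le\lambda_N$. For $x\ge0$ define $F_0(x):=\min\{x,\delta\}$
and
\[
F_m(x):=\max\Big\{\sum_iF_{m-1}(\lambda_i)\,y_i\ :\
y\in[0,1]^N,\ \sum_i\lambda_iy_i\le x\Big\}\qquad(m\ge1).
\]
Each $F_m$ is concave and nondecreasing, and $0\le F_m(x)\le x$ by induction.
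Hence $F_m$ is subadditive and $F_m(x)/x$ is nonincreasing. Set
\[
\tau_i:=\sum_{m\ge1}\alpha^{1-m}F_{m-1}(\lambda_i)>0 .
\]

\textbf{Step 2.} (Total weight) Let $y$ be feasible in the definition of
$F_m(\lambda_i)$. The indices $j\ge i$ contribute at most
\[
\frac{F_{m-1}(\lambda_i)}{\lambda_i}\sum_{j\ge i}\lambda_jy_j
\le F_{m-1}(\lambda_i).
\]
Thus $F_m(\lambda_i)\le\sum_{j\le i}F_{m-1}(\lambda_j)$. Induction on $m$ gives
$F_m(\lambda_i)\le\delta\binom{i+m-1}m$, and so
\[
\sum_iF_{m-1}(\lambda_i)\le\min\Big\{1,\ \delta\binom{N+m-1}m\Big\}.
\]
Since $N\le d+1$, this proves $\sum_i\tau_i\le\delta\Gamma$.

\textbf{Step 3.} (The two inequalities) Write
$\lambda(V):=\sum_{i\in V}\lambda_i$, and let $V:=\{i:r_i<0\}$. The hypothesis
on $r$ gives $\sum_i\lambda_i(r_i)_+\le\lambda(V)$. Therefore
\[
\sum_iF_{m-1}(\lambda_i)(r_i)_+\le F_m(\lambda(V))
\le\sum_{i\in V}F_m(\lambda_i).
\]
Multiplying by $\alpha^{1-m}$ and summing over $m\ge1$ proves the first
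inequality.

For $V':=\{i:r_i<\delta\}$ we have
$0\ge\sum_i\lambda_ir_i\ge\delta(1-\lambda(V'))-\lambda(V')$, so
$\lambda(V')\ge\delta/2$. Hence
$\sum_{i\in V'}\tau_i\ge\sum_{i\in V'}F_0(\lambda_i)\ge F_0(\lambda(V'))
\ge\delta/2$.
\end{proof}

Define two nondecreasing, left-continuous functions by
\[
\psi(r):=\frac{r_+}{2\alpha}-\frac12\mathbf 1[r\le0],\qquad
\chi(r):=\frac1{4\Gamma}-\frac12\mathbf 1[r\le\delta].
\]

\begin{lemma}\label{lem:helly}
Let $U\subset\Theta$ be finite and nonempty, and let
$\pi,\nu\colon U\to(0,\infty)$. For a unit vector $g$ and $q\in\R$, put
\[
G_g(q):=\sum_{u\in U}\Big[\pi(u)\,\psi\Big(\frac{q-\ip gu}D\Big)
+\nu(u)\,\chi\Big(\frac{q-\ip gu}D\Big)\Big].
\]
Some $\theta\in\Conv U$ satisfies $G_g(\ip g\theta)\le0$ for every unit vector
$g$.
\end{lemma}

\begin{proof}
Let $I_g:=\{\ip g\theta:\theta\in\Conv U\}$. The function $G_g$ is
nondecreasing and left-continuous, and it is negative at the left end of $I_g$.
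So there is a largest $q_g\in I_g$ with $G_g(q_g)\le0$. We need a common point
of the compact convex sets $\{\theta\in\Conv U:\ip g\theta\le q_g\}$.

Suppose that there is none. By Helly's theorem, the sets for some
$g_1,\dots,g_N$ with $N\le d+1$ have no common point. We may discard those that
equal $\Conv U$, so that $q_{g_i}<\max I_{g_i}$ for each $i$. By compactness we
can choose $q_i\in I_{g_i}$ slightly larger than $q_{g_i}$ such that
\[
\max_i\,(\ip{g_i}\theta-q_i)>0\qquad\text{for all }\theta\in\Conv U.
\]
Note that $G_{g_i}(q_i)>0$. By the minimax theorem, some probability vector
$\lambda$ satisfies $\sum_i\lambda_i(\ip{g_i}\theta-q_i)>0$ on $\Conv U$.
Discard the indices with $\lambda_i=0$, and take $\tau$ from
Lemma~\ref{lem:reweight}.

For each $u\in U$, the numbers $r_i:=(q_i-\ip{g_i}u)/D$ lie in $[-1,1]$ and
satisfy $\sum_i\lambda_ir_i\le0$. Lemma~\ref{lem:reweight} gives
\[
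\sum_i\tau_i\psi(r_i)\le0,\qquad
\sum_i\tau_i\chi(r_i)\le\frac{\delta\Gamma}{4\Gamma}-\frac\delta4=0 .
\]
Summing over $u$ with the weights $\pi$ and $\nu$ yields
$\sum_i\tau_iG_{g_i}(q_i)\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound]
We describe the learner, SGS-MW. Let $U\subset\Theta$ be a $(\delta D/2)$-net
of $\Theta$. By the usual volume argument we may take $|U|\le(1+16\rho)^d$.
Start with $\pi\equiv\nu\equiv1$, and always predict a point given by
Lemma~\ref{lem:helly}. In an update round $t$, set
\[
\pi(u)\leftarrow\pi(u)\big(1+\psi(r_t(u))\big),\qquad
\nu(u)\leftarrow\nu(u)\big(1+\chi(r_t(u))\big)\qquad(u\in U).
\]
Skip all other rounds. Every factor is at least $1/2$. The total weight changes
by $G_{g^t}(\ip{g^t}{\hat\theta^t})\le0$, so it never exceeds $2|U|$.

Take $u\in U$ within $\delta D/2$ of $(\theta^*+\bar\theta)/2$. For
$t\in\mathcal U$, \eqref{eq:basic} gives
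\[
r_t(u)\ge\frac{r_t(\theta^*)}2+\frac1{2\rho}-\frac\delta2
>\frac{r_t(\theta^*)}2+\delta .
\]
We use $1+x\ge e^{x/2}$ on $[0,1]$. Such a round multiplies $\pi(u)$ by at
least $\exp(r_t(\theta^*)/(8\alpha))$ and $\nu(u)$ by at least
$\exp(1/(8\Gamma))$. With $E:=\log(2|U|)+C\log2$, it follows that
\[
\sum_{t\in\mathcal U}r_t(\theta^*)\le8\alpha E,\qquad|\mathcal U|\le8\Gamma E .
\]
Now $8\alpha\log2+1\le6\alpha=a$ and $8\Gamma\log2+1\le7\Gamma$. By
\eqref{eq:basic}, the bounds \eqref{eq:rates} hold with $B=7\Gamma$,
$R'=8\alpha\log(2|U|)$ and $K'=8\Gamma\log(2|U|)$. The claim follows from
\eqref{eq:Gamma}.
\end{proof}

\section{Proofs of the lower bounds}

The hard instances have $m$ groups of $k$ candidate weights. A report that
contradicts one candidate in group $i$ causes regret for every candidate in
group $i+1$. To pay for that regret, the learner must collect reports against
each of those $k$ candidates. The number of rounds therefore grows by a factor
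of order $k/a$ from one group to the next.

\begin{proposition}\label{prop:chain}
Let $k\ge3$ and $m\ge1$ be integers with $m(k+1)\le d$, and let $\Theta$ be the
unit ball. There are $mk$ instances on a common set of states, each state
having two integer actions, with $\max_iM_i\le k$ and $LD/\gamma\le9(3k)^m$,
for which the following hold.
\begin{description}
\item[(i)] Against any deterministic learner and for any $T$, one of the
instances has a run with at most $T/k$ corruptions and at least $T-T/k$
mistakes.
\item[(ii)] If a deterministic learner satisfies $\Rest\le LD(o(T)+aC)$ and
$K\le o(T)+BC$ on all of the instances, then $B+1\ge k^m/(6a)^{m-1}$.
\end{description}
\end{proposition}

\begin{proof}
\textbf{Step 1.} (States) Take distinct standard basis vectors $\be_{i,j}$
($1\le i\le m$, $1\le j\le k$) and $\bh_1,\dots,\bh_{m-1}$, and put
$\bh_0=\bh_m=0$. The action sets are $\{0,z\}$, where $z$ is one of the vectors
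\[
z_{i,j}:=k(\bh_i-\be_{i,j}),\qquad
z_{i,0}:=\sum_{j=1}^k\be_{i,j}-\bh_{i-1}
\qquad(1\le i\le m,\ 1\le j\le k).
\]
Thus $L\le\sqrt2k$ and $LD\le3k$. A positive combination of these vectors
vanishes:
\begin{equation}\label{eq:null}
\sum_{i=1}^mk^i\Big(z_{i,0}+\frac1k\sum_{j=1}^kz_{i,j}\Big)
=\sum_{i=1}^m\big(k^{i+1}\bh_i-k^i\bh_{i-1}\big)=0 .
\end{equation}

\textbf{Step 2.} (Weights) Fix $1\le p\le m$ and $1\le q\le k$, and put
$Q:=3k$. Define a vector $v$ by the coordinates
\[
\begin{array}{lll}
\ip v{\be_{i,j}}=2, & \ip v{\bh_i}=3 & (1\le i<p),\\[2pt]
\ip v{\be_{i,j}}=-Q^{m-i}, & \ip v{\bh_i}=1-Q^{m-i} & (p\le i\le m),
\end{array}
\]
with the single exception $\ip v{\be_{p,q}}=Q^{m-p+1}$. Unused coordinates are
zero. This definition is consistent with $\bh_m=0$.

We have $\ip v{z_{p,q}}\le-k$, and $\ip v{z_{i,j}}=k$ for all other pairs with
$j\ge1$. Moreover,
\[
\ip v{z_{i,0}}\ge
\begin{cases}
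2k-3 & (i<p),\\
(2k+1)Q^{m-p}-3 & (i=p),\\
2kQ^{m-i}-1 & (i>p),
\end{cases}
\]
and each of these is at least $k$. Also
\[
\|v\|\le\|v\|_1\le Q^m+(k+1)\sum_{i=1}^mQ^{m-i}+(m-1)(2k+3)\le3Q^m .
\]
Instance $(p,q)$ has the witness and true weight
\[
\bar\theta:=\frac v{3Q^m},\qquad
\theta^*:=\frac{\be_{p,q}+\bh_{p-1}}2+\frac{\bar\theta}4 ,
\]
both of which lie in the unit ball. The vector $\be_{p,q}+\bh_{p-1}$ has a
negative inner product with $z_{p,q}$ and a nonnegative one with every other
$z_{i,j}$. So $\theta^*$ and $\bar\theta$ have the same unique optimal actions:
$0$ in the state $\{0,z_{p,q}\}$, and the nonzero action in every other state.
The margin is at least $k/(3Q^m)$, which gives $LD/\gamma\le9Q^m$. For $p\ge2$
we also have
\begin{equation}\label{eq:gap}
\ip{\theta^*}{z_{p-1,j}}\ge k/2\qquad(1\le j\le k).
\end{equation}

\textbf{Step 3.} (The adversary) On these finitely many states, the
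lexicographic oracle for $\hat\theta^t$ maximizes a small perturbation of
$\hat\theta^t$ that is orthogonal to no $z_{i,j}$. By \eqref{eq:null}, there is
a state $\{0,z\}$ in which the proposal is $0$. The adversary presents that
state and reports $z$.

This defines one transcript of length $T$, and it is a legal run of every
instance. In instance $(p,q)$, the rounds that use $z_{p,q}$ are corrupted, and
all other rounds are clean mistakes. Let $T_p$ count the rounds that use one of
$z_{p,1},\dots,z_{p,k}$. For each $p$, choose the $q\in\{1,\dots,k\}$ that is
used least often. Instance $(p,q)$ then has $C\le T_p/k$ and $K=T-C$. This
proves (i).

\textbf{Step 4.} (The chain) The mistake bound in the chosen instance with
$p=1$ gives
\[
T\le o(T)+(B+1)\,T_1/k .
\]
For $p\ge2$, the regret bound and \eqref{eq:gap} give
$kT_{p-1}/2\le3k(o(T)+aT_p/k)$, that is,
\[
T_{p-1}\le o(T)+(6a/k)\,T_p .
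\]
Since $T_m\le T$, we obtain $T\le o(T)+\frac{B+1}k(6a/k)^{m-1}T$. Letting
$T\to\infty$ proves (ii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:frontier}]
Put $x_m:=\min\{\rho^{1/m},d/m\}$. The $m$-th term of $\cB(216a)$ is
$x_m^m/(216a)^{m-1}$. This term is less than $81$ if $x_m<81$, whereas the
first term is at least $81$. So the maximum is attained at some $m$ with
$x_m\ge81$.

For that $m$ let $k:=\lfloor x_m/27\rfloor$. Then $k\ge3$, $k\ge x_m/36$,
$m(k+1)\le d$ and $9(3k)^m\le x_m^m\le\rho$. Proposition~\ref{prop:chain}(ii)
gives $B+1\ge\cB(216a)/36>2$ for every attainable pair $(a,B)$. Hence
$B\ge\cB(216a)/72$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ilp}]
Apply Proposition~\ref{prop:chain}(ii) with $m=\lfloor d/(k+1)\rfloor$, and
note that $k/(6a)\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
It suffices to force the two terms of the mistake bound separately.
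Proposition~\ref{prop:chain}(i) with $m=1$,
$k=\lfloor\min\{d,\rho\}/27\rfloor$ and $T=kC$ gives
$K\ge(k-1)C=\Omega(C\min\{d,\rho\})$.

The remaining bounds follow from the standard bisection adversary
\citep[cf.][]{maass,sakaueONS}. Let $k:=\min\{d-1,\lfloor\rho^2/256\rfloor\}$
and $m:=\lfloor\log_2(\rho/(8\sqrt k))\rfloor\ge1$, and take orthonormal
vectors $\be_0,\dots,\be_k\in\R^d$. The states are
$\{0,\be_i-q\be_0/\sqrt k\}$, where $1\le i\le k$ and $q\in(0,1)$ is a multiple
of $2^{-m}$. The candidate weights are
\[
\theta^*=\bar\theta
=\frac1{\sqrt2}\Big(\be_0+\frac1{\sqrt k}\sum_{i=1}^k\omega_i\be_i\Big),
\]
where each $\omega_i\in(0,1)$ is an odd multiple of $2^{-m-1}$. In state
$(i,q)$ the two actions differ in value by $(\omega_i-q)/\sqrt{2k}$. Since
$L\le\sqrt2$ and $D=2$, we get $LD/\gamma\le8\cdot2^m\sqrt k\le\rho$.

For each $i$, the adversary bisects the interval containing $\omega_i$ for $m$
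rounds and always reports the action that was not proposed. Some candidate is
consistent with all the reports, so $C=0$ and $K=km$. If
$k=\lfloor\rho^2/256\rfloor$, then $km=\Omega(\rho^2)=\Omega(K_0)$. Otherwise
$k=d-1$ and $\rho/\sqrt k\ge16$, so $m=\Omega(\log(1+\rho^2/d))$, and again
$km=\Omega(K_0)$.

Finally, run the same construction with $m=1$. It forces $k$ mistakes, each of
which costs $1/(4\sqrt{2k})$. Hence $\Rest=\Omega(\sqrt k)=\Omega(LDR_0)$.
\end{proof}

\end{document}
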